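# Structural Resolution at Infinity: Completeness by Translation for Inductive and Coinductive Horn Clause Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-terminating derivation in logic programming (LP) may build an infinite atom in the limit. Atoms computed at infinity by fair SLD-derivations lie in the greatest complete Herbrand model of the program. Komendantskaya, Johann and Schmidt carried this soundness property over to structural resolution for observationally productive programs, and noted that completeness fails.

We obtain soundness and completeness by translation. Take any Horn clause program over a finite signature, with any marking of its predicates as inductive or coinductive. It has an observationally productive translation of linear size that computes at infinity, on the original predicates, exactly the infinite atoms of its mixed inductive-coinductive model. For purely coinductive programs, a second computable translation also eliminates all existential variables. Both translations use auxiliary symbols, and neither alters resolution or the occurs check.

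We also determine what computations at infinity can define. When auxiliary symbols are allowed, they define exactly the infinite parts of mixed models, and these are exactly the $\Sigma^1_1$ sets of infinite atoms. Greatest models give exactly the $\Pi^0_1$ sets. Without translation, deciding whether SLD-computations at infinity are complete for a given observationally productive program is $\Pi^1_2$-complete.

## 1. Introduction

### 1.1 Two Readings of an Infinite Derivation

A logic program can be read as a system of inference rules. If infinite terms and infinite proofs are admitted, the provable ground atoms form its *greatest complete Herbrand model* $M^\omega_P$. Often only some predicates are meant to have infinite proofs.

**Example 1.1.** The program $P_1$ describes numbers and streams of numbers:

0. $\mathtt{nat(0)} \gets$
1. $\mathtt{nat(s(X))} \gets \mathtt{nat(X)}$
2. $\mathtt{nats(scons(X,Y))} \gets \mathtt{nat(X)}, \mathtt{nats(Y)}$

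Its greatest model contains streams with the entry $\mathtt{s}^\omega=\mathtt{s(s(\ldots))}$. A typing function $Ty$ that marks $\mathtt{nat}$ as inductive and $\mathtt{nats}$ as coinductive gives a smaller, *mixed* model $M^{Ty}_{P_1}$, whose streams have finite entries.

A program can also be read operationally. The partial answers of a fair infinite SLD-derivation may converge to an infinite ground atom, which is then *computable at infinity* [van Emden and Nait Abdallah 1985; Lloyd 1987]. These atoms form a set $C_P\subseteq M^\omega_P$.

*Structural resolution*, or S-resolution, separates matching steps from unification steps. A program is *observationally productive* if matching alone always terminates. Komendantskaya et al. [2015] define the set $\widehat{S_P}$ of atoms that S-resolution computes at infinity. Their main result states that, for observationally productive $P$,
$$\widehat{S_P}=C_P\subseteq M^\omega_P .$$
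We return to the equality in Remark 3.5.

### 1.2 Completeness Lost

The inclusion is strict even on infinite atoms.

**Example 1.2** [Lloyd 1987; Komendantskaya et al. 2015]. Consider three programs with one clause each:

- $P_2$: $\ \mathtt{bad(f(X))} \gets \mathtt{bad(f(X))}$
- $P_3$: $\ \mathtt{any(f(X))} \gets$
- $P_4$: $\ \mathtt{p(X,f(X))} \gets \mathtt{p(X,X)}$

Their greatest models contain $\mathtt{bad}(\mathtt f^\omega)$, $\mathtt{any}(\mathtt f^\omega)$ and $\mathtt{p}(\mathtt f^\omega,\mathtt f^\omega)$, respectively. None of these atoms is computable at infinity: $P_2$ loops without output, $P_3$ stops at once, and $P_4$ fails the occurs check.

Relative to mixed models, soundness of SLD-computations fails as well, since $P_1$ computes streams with infinite entries.

Later work has concentrated on productivity. Fu and Komendantskaya [2017] make any program observationally productive by recording proofs in an extra argument. This does not cause the missing atoms of Example 1.2 to be produced. Komendantskaya and Li [2017] show that fair infinite derivations have infinite limits if the program is observationally productive and *universal*, that is, free of existential variables. This does not give completeness either, as $P_3$ and $P_4$ show. It also excludes programs such as the usual one for the Fibonacci stream.

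*Question: Which declarative semantics do computations at infinity capture? Can every program be put into a productive form that computes all the infinite atoms of its intended model, and no others?*

### 1.3 Completeness by Translation

Let $\Sigma$ be a finite signature. For a set $X$ of ground atoms, $\mathrm{Inf}(X)$ denotes its infinite members, and $X|_\Sigma$ its members whose predicate lies in $\Sigma$. We prove the following, where translated programs may use auxiliary symbols.

- Every program $P$ over $\Sigma$, with any typing $Ty$, has an observationally productive translation $Q$ of linear size such that
$$\widehat{S_Q}|_\Sigma=C_Q|_\Sigma=\mathrm{Inf}(M^{Ty}_P).$$
No productivity or stratification is assumed of $P$ (Theorem 4.2).
- Conversely, every set of $\Sigma$-atoms of the form $C_P|_\Sigma$ comes from a mixed model. These sets are exactly the $\Sigma^1_1$ sets of infinite ground $\Sigma$-atoms (Theorem 5.3).
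- Every $P$ over $\Sigma$ has a computable translation $Q$ that is observationally productive and universal, with
$$\widehat{S_Q}|_\Sigma=C_Q|_\Sigma=M^\omega_Q|_\Sigma=\mathrm{Inf}(M^\omega_P).$$
The sets obtainable in this way, allowing auxiliary symbols in $P$ too, are exactly the $\Pi^0_1$ sets (Theorem 5.4 and Corollary 5.5).
- For untranslated programs, membership of one fixed rational atom in $C_P$ is $\Sigma^1_1$-complete, even if $P$ is observationally productive and universal (Theorem 6.1). The property $C_P=\mathrm{Inf}(M^\omega_P)$ is $\Pi^1_2$-complete, even if $P$ is observationally productive (Theorem 6.2).

The first translation searches for a proof of a hidden copy of the query. It releases one more level of the answer each time all pending inductive goals have been discharged. The second uses the infinite answer itself as a clock, so that every step of the search is paid for by a symbol of output.

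### 1.4 Paper overview

Section 2 fixes definitions. Section 3 describes computations at infinity by systems of equations. Section 4 proves soundness and completeness for mixed programs. Section 5 determines the expressive power of computations at infinity and eliminates existential variables. Section 6 treats untranslated programs, and Section 7 discusses related work.

## 2. Preliminaries

### 2.1 Terms, Clauses, Models

A *signature* $\Sigma$ is a finite set of function and predicate symbols containing a constant. We write $F$ for its set of function symbols. All extensions of signatures are finite. Terms and atoms are finite or infinite trees. Clauses and programs are finite, and a *query* is a finite atom. We use Prolog notation for lists.

Two trees *agree to depth $n$* if they carry the same symbols at all positions of length less than $n$. We write $t_k\to t$ if, for each $n$, almost all $t_k$ agree with $t$ to depth $n$. The ground terms form a compact space under this convergence. The *truncation* of a term at depth $n$ replaces each subterm at depth $n$ by a fixed constant.

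**Definition 2.1.** A *proof* in $P$ is a finite or infinite tree of ground atoms in which each node and its children form a ground instance of a clause of $P$. The set of roots of proofs is $M^\omega_P$.

A *typing* $Ty$ marks each predicate as inductive or coinductive, and atoms inherit the mark of their predicate. A proof is *well-typed* if each infinite branch contains infinitely many coinductive atoms. The *mixed model* $M^{Ty}_P$ is the set of roots of well-typed proofs.

If all predicates are coinductive, then $M^{Ty}_P=M^\omega_P$. If inductive and coinductive predicates are not mutually recursive, the definition gives the usual reading of co-logic programs [Simon et al. 2007].

### 2.2 Computations at Infinity

Unification always includes the occurs check. An infinite SLD-derivation is *fair* if every atom that appears in it is eventually selected, possibly after further instantiation.

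**Definition 2.2.** An infinite ground atom $t$ belongs to $C_P$ if some infinite fair SLD-derivation from a query $g$, with mgus $\theta_1,\theta_2,\ldots$, satisfies $\theta_k\cdots\theta_1(g)\to t$. We say that the derivation *converges* to $t$.

The next notions are those of Komendantskaya et al. [2015]. A *rewriting step* replaces an instance of a clause head by the corresponding instance of the body, without instantiating the goal. A program is *observationally productive* if it admits no infinite sequence of rewriting steps.

The *rewriting tree* of a query records all rewriting steps. Each atom in it has one child for each clause. If the head of the clause matches the atom, the child is the resulting clause instance, with the body atoms below it. Otherwise the child is an *or-variable*. An or-variable is *open* if the head unifies with the atom, and *coinductive* if the atom is.

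A *transition* at an open or-variable applies the mgu to the tree and adds the rewriting steps that become possible. An *S-derivation* is a sequence of transitions. A *rewriting subtree* retains the root, one child of each retained atom, and all children of each retained clause.

**Definition 2.3.** Let $P$ be observationally productive. An infinite ground atom $t$ belongs to $S^{Ty}_P$ if there is an infinite S-derivation with the following properties.

1. The successive instances of its query converge to $t$.
2. Rewriting subtrees can be selected in infinitely many of its trees so that:
   - each has an open or-variable, and its open or-variables are exactly its coinductive ones;
   - at or below the position of each such variable, a later selected subtree has an open coinductive or-variable.

The union of the sets $S^{Ty}_P$ over all typings is $\widehat{S_P}$.

### 2.3 Classes of Programs

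A program is *head-linear* if no head repeats a variable, and *binary* if each body has exactly one atom. It is *non-overlapping* if no two heads unify after renaming apart. It is *universal* if every variable of a clause occurs in its head.

We call a program *sequential* if it is head-linear, binary, non-overlapping and observationally productive.

A program over an extension of $\Sigma$ is *SLD-productive on $\Sigma$* if every infinite fair SLD-derivation from a query $p(\vec X)$ converges to an infinite ground $\Sigma$-atom. Here $p\in\Sigma$, and $\vec X$ always denotes a tuple of distinct variables.

## 3. Skeletons of Computations at Infinity

This section collects the tools used later. Lemmas 3.2 and 3.3 are versions of classical facts about fair derivations [Nait Abdallah 1984; Lloyd 1987] and linear unification [Apt and Pellegrini 1994]. We prove them in the form we need.

### 3.1 Derivations as Systems of Equations

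**Definition 3.1** (cf. [Deransart and Małuszyński 1993]). A *skeleton* $\pi$ is a non-empty tree labelled by clauses, renamed apart, in which each node has one child for each body atom.

For a query $g$, the system $E(g,\pi)$ has one equation $B_w=H_w$ for each node $w$. Here $H_w$ is the head at $w$, $B_\epsilon=g$, and $B_{wi}$ is the $i$-th body atom at $w$.

A *solution* is an assignment $\sigma$ of finite or infinite ground terms that satisfies all these equations. Its *value* is $\sigma(g)$. The skeleton is *admissible* for $g$ if every finite part of $E(g,\pi)$ has a unifier in finite terms.

A solution turns $\pi$ into a proof of its value, and every proof of an instance of $g$ arises in this way.

A successful or infinite fair SLD-derivation from $g$ amounts to a skeleton together with an enumeration of all its nodes, parents first. Its first $k$ steps can be performed exactly when the first $k$ equations are unifiable, and they compute an mgu of those equations. So the skeleton of such a derivation is admissible. Conversely, any admissible skeleton, enumerated breadth first, gives such a derivation.

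**Lemma 3.2.** *Every admissible skeleton has a solution. A successful or infinite fair derivation converges to an infinite ground atom $t$ if and only if $t$ is the only value of its skeleton. Hence an infinite ground atom lies in $C_P$ if and only if it is the only value of an admissible skeleton for some query.*

*Proof.* Let $g_k$ be the instance of the query after $k$ steps. For a finite derivation, repeat the last instance forever. The steps of the unification algorithm preserve solutions in infinite terms as well as finite ones. So the values of the solutions of the first $k$ equations form the set $\mathit{Val}_k$ of ground instances of $g_k$.

The corresponding solution sets are non-empty, closed and decreasing in a compact space. Therefore the whole system has a solution, and its set of values is $\mathit{Val}=\bigcap_k \mathit{Val}_k$. If $g_k\to t$, it follows that $\mathit{Val}=\{t\}$.

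Conversely, let $\mathit{Val}=\{t\}$, so that $t$ is an instance of each $g_k$. Suppose $g_k\not\to t$. Then there is an $n$ such that infinitely many $g_k$ have a variable at depth less than $n$. Hence some fixed position $u$ carries a variable in infinitely many $g_k$.

For each function symbol $f$, every $\mathit{Val}_k$ then contains an atom with $f$ at $u$. By compactness, so does $\mathit{Val}$. There are at least two function symbols, because there is a constant and $t$ is infinite. This contradicts $\mathit{Val}=\{t\}$. Thus $g_k\to t$, and the derivation is infinite because $t$ is. ∎

**Lemma 3.3.** *If all heads in $\pi$ are linear and $E(g,\pi)$ has a solution, then $\pi$ is admissible for $g$.*

*Proof.* Let $\sigma$ be a solution, let $h$ exceed the depth of every head, and fix $d$. We construct a solution $\tau$ in finite terms of the equations at nodes of depth at most $d$.

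On the variables of $g$, let $\tau$ be the truncation of $\sigma$ at depth $h(d+1)$. We proceed downwards, ensuring that $\tau$ and $\sigma$ agree to depth $h(d-|w|)$ on the variables of the clause at $w$.

When $w$ is reached, $\tau(B_w)$ is finite and agrees with $\sigma(B_w)=\sigma(H_w)$ to depth $h(d-|w|+1)\ge h$. It therefore carries the symbols of $H_w$ at all non-variable positions of $H_w$. By linearity it is an instance of $H_w$. This defines $\tau$ on the variables of $H_w$, with the required agreement. On the other variables of the clause, take truncations of $\sigma$. ∎

### 3.2 Sequential Programs

**Lemma 3.4.** *If $Q$ is sequential, then $\widehat{S_Q}=C_Q$.*

*Proof.* If one head matches an atom, no other head unifies with that atom, since otherwise the two heads would have a common instance. Apart from its or-variables, a rewriting tree is therefore a single path. The path is finite by observational productivity. Its last atom matches no head, and all open or-variables are children of that atom.

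A transition is thus one SLD-step on the last atom, followed by finitely many SLD-steps that use matching and leave the query unchanged. So an infinite S-derivation gives an infinite SLD-derivation with the same limit. It is fair because each goal has one atom. Hence $\widehat{S_Q}\subseteq C_Q$.

Conversely, an infinite SLD-derivation must use the matching clause whenever there is one. By observational productivity, infinitely many of its steps are not matching steps. These are the transitions of an infinite S-derivation with the same limit.

Mark all predicates as coinductive. In each tree select the path, ending in the or-variable used by the next transition. This is the only or-variable of the subtree. It is open and coinductive, and the next selected or-variable lies below its position. So Definition 2.3 is satisfied. ∎

**Remark 3.5.** We have proved the equality directly because Definition 2.3, read literally, permits transitions outside the selected subtrees. For overlapping programs this matters. Take the clauses
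$$\mathtt{p(X)}\gets\mathtt{r(X)},\mathtt{fail}\qquad \mathtt{p(X)}\gets\mathtt{r(Y)}\qquad \mathtt{r(s(X))}\gets\mathtt{r(X)}.$$
An S-derivation can produce $\mathtt p(\mathtt s^\omega)$ below the first clause and satisfy condition 2 below the second. No fair SLD-derivation computes this atom. Sequential programs are unaffected by the issue.

### 3.3 Clocks

A *generator for $\Sigma$* is a binary head-linear program over an extension of $\Sigma$ in which each predicate $p\in\Sigma$ occurs exactly once, as the head $p(\vec X)$ of an *entry clause*.

The *clocked* version $N^c$ of a generator $N$ gives each auxiliary predicate a new first argument. Entry clauses pass a fresh variable in this argument. The $i$-th remaining clause $q(\vec u)\gets q'(\vec v)$ becomes
$$q([\kappa_i|C],\vec u)\gets q'(C,\vec v),$$
where the $\kappa_i$ are distinct finite ground terms. We regard $N$ and $N^c$ as programs over the same signature. This is a variant of the realizability transformation of Fu and Komendantskaya [2017].

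**Lemma 3.6.** *If $N$ is a generator for $\Sigma$, then $N^c$ is sequential and $\widehat{S_{N^c}}|_\Sigma=C_{N^c}|_\Sigma=C_N|_\Sigma$.*

*Proof.* The terms $\kappa_i$ prevent overlaps. Each rewriting step on an auxiliary atom shrinks its first argument, so $N^c$ is sequential.

In a derivation from a query with predicate in $\Sigma$, the clock is always a variable that occurs nowhere else in the goal or the instantiated query. It neither blocks a step nor affects the answer. Now apply Lemma 3.4. ∎

## 4. Soundness and Completeness for Mixed Programs

### 4.1 The Translation

Fix a program $P$ over $\Sigma$ and a typing $Ty$. First make $P$ head-linear. Add a new coinductive predicate $\mathtt{eq}$ with the clauses
$$\mathtt{eq}(f(X_1,\ldots,X_k),f(Y_1,\ldots,Y_k))\gets\mathtt{eq}(X_1,Y_1),\ldots,\mathtt{eq}(X_k,Y_k)\qquad(f\in F).\tag{1}$$
Then replace each repeated occurrence of a variable $X$ in a head by a fresh variable $X'$, and add $\mathtt{eq}(X,X')$ to the body. Call the result $P'$.

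A ground atom $\mathtt{eq}(x,y)$ has a proof exactly when $x=y$, and that proof is well-typed. Hence $M^{Ty}_{P'}|_\Sigma=M^{Ty}_P$.

Next introduce a new function symbol $\dot q$ for each predicate $q$ of $P'$, so that each atom $B$ has a copy $\dot B$ that is a term. Introduce also new list constructors and a pairing symbol "$:$".

**Definition 4.1.** The generator $N$ has the following clauses.

0. For each predicate $p\in\Sigma$:
   $$p(X_1,\ldots,X_k)\gets\mathtt{run}([\dot p(Y_1,\ldots,Y_k)],\,[\,],\,[X_1{:}Y_1,\ldots,X_k{:}Y_k]).$$
1. For each clause $H\gets B_1,\ldots,B_m$ of $P'$ with $H$ inductive:
   $$\mathtt{run}([\dot H|G],W,E)\gets\mathtt{run}([\dot B_1,\ldots,\dot B_m|G],W,E).$$
2. For each such clause with $H$ coinductive:
   $$\mathtt{run}([\dot H|G],W,E)\gets\mathtt{run}(G,[\dot B_1,\ldots,\dot B_m|W],E).$$
3. $\mathtt{run}([\,],W,E)\gets\mathtt{out}(E,[\,],W)$.
4. For each $f\in F$, of arity $k$:
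   $$\mathtt{out}([f(\vec X){:}f(\vec Y)|E],E',W)\gets\mathtt{out}(E,[X_1{:}Y_1,\ldots,X_k{:}Y_k|E'],W).$$
5. $\mathtt{out}([\,],E',W)\gets\mathtt{run}(W,[\,],E')$.

The list $G$ holds the goals of the current round, and $W$ holds those postponed to the next round. The list $E$ pairs the unproduced parts of the answer with their hidden copies. The division into rounds follows the breakpoint construction of Miyano and Hayashi [1984]. Here the end of a round is what permits output.

### 4.2 Correctness of the Translation

The size of a program is its number of symbol occurrences. The size of a signature is its number of symbols plus the sum of their arities.

**Theorem 4.2** (Soundness and completeness at infinity). *Let $P$ be any program over $\Sigma$ and $Ty$ any typing. The program $Q=N^c$ is sequential, has size linear in the sizes of $P$ and $\Sigma$, and satisfies*
$$\widehat{S_Q}|_\Sigma=C_Q|_\Sigma=\mathrm{Inf}(M^{Ty}_P).$$

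*Proof.* The size bound is immediate if the $\kappa_i$ are new constants. By Lemma 3.6 it suffices to prove $C_N|_\Sigma=\mathrm{Inf}(M^{Ty}_{P'})|_\Sigma$.

Every skeleton of $N$ is an infinite path. Consider one with a solution $\sigma$ for a query $g$ whose predicate is $p\in\Sigma$. Let $t=\sigma(g)$, and let $t'=\sigma(p(\vec Y))$, where $\vec Y$ comes from the entry clause.

After the entry clause, the path divides into rounds $0,1,\ldots$. A round applies clauses 1 and 2 until $G$ is empty. If that happens, an *output phase* follows, consisting of clause 3, finitely many uses of clause 4, and clause 5. Induction on $n$ gives two facts.

- **(a)** The output phase of round $n$ visits every position of $t$ of length $n+1$. It forces $t$ and $t'$ to carry the same symbol of $F$ there. The order of the visits and the symbols found are determined by the skeleton.
- **(b)** The uses of clauses 1 and 2 build a partial proof of $t'$ from ground instances of clauses of $P'$. If round $n$ finishes, it has expanded exactly the nodes with $n$ coinductive proper ancestors, and $W$ holds all nodes still unexpanded.

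For (b), note that the children of an inductive node stay in the current round, while the children of a coinductive node pass to the next one.

*Soundness.* Let $t\in C_N|_\Sigma$. By Lemma 3.2, choose $g$ and a skeleton whose only value is $t$.

Suppose that some round $n$ never finishes. Then no clause inspects the subterms of $t$ at depth $n+1$. They are only passed along as left components of pairs. Consequently, every ground instance of $g$ that agrees with $t$ to depth $n+1$ is also a value: replace the left components of all pairs by the corresponding subterms of that instance, and keep the hidden copies and goal lists unchanged.

Truncating $\sigma$ at depth $n+1$ on the variables of $g$ gives such an instance. It is finite, so it differs from $t$, a contradiction.

Thus every round finishes. By (a), $t=t'$ and $t$ is a $\Sigma$-atom. By (b), the partial proofs unite to a proof of $t$ in which, for each $n$, only finitely many nodes have $n$ coinductive proper ancestors. This proof is well-typed.

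Existential variables may have received values containing auxiliary function symbols. Replace each maximal subterm headed by such a symbol by a fixed constant of $F$. This operation commutes with the symbols of $F$, so it preserves clause instances, and it fixes $t$. Hence $t\in M^{Ty}_{P'}$.

*Completeness.* Let $t$ be an infinite $\Sigma$-atom with predicate $p$ and with a well-typed proof in $P'$. For each $n$, the nodes with at most $n$ coinductive proper ancestors form a finitely branching tree with no infinite branch. By König's lemma this tree is finite.

Take the query $p(\vec X)$ and put $t'=t$. Choose clauses 1 and 2 according to the proof, and clause 4 according to $t$. Every round finishes. If the proof is finite, the late rounds consist of output phases only.

We obtain a skeleton with value $t$. It is admissible by Lemma 3.3, and $t$ is its only value by (a). Lemma 3.2 gives $t\in C_N$. ∎

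**Example 4.3.** For $P_4$, linearisation gives $\mathtt{p(X,f(X'))}\gets\mathtt{p(X,X)},\mathtt{eq(X,X')}$. With $\mathtt p$ coinductive, the translation computes $\mathtt p(\mathtt f^\omega,\mathtt f^\omega)$. For $P_1$, an attempt to prove $\mathtt{nat}(\mathtt s^\omega)$ stays in one round forever. Output then stops, so streams with infinite entries are not computed.

## 5. The Expressive Power of Computations at Infinity

We now show that mixed models account for all computations at infinity. The construction used for this also eliminates existential variables from coinductive programs.

### 5.1 Reading an Infinite Atom

Associate an infinite word $w(t)$ over $\Sigma$ with each infinite ground $\Sigma$-atom $t=p(t_1,\ldots,t_k)$, as follows. Write down $p$, and set $V=[t_1,\ldots,t_k]$ and $W=[\,]$. Repeatedly remove the first term $f(\vec u)$ from $V$, write down $f$, and put $\vec u$ in front of $W$. Exchange the lists whenever $V$ is empty. This reads $t$ level by level, and $t$ and $w(t)$ are computable from each other.

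A *padding* of an infinite word $w_0w_1\cdots$ is a word $w_0\#^{h(0)}w_1\#^{h(1)}\cdots$, where $h:\mathbb N\to\mathbb N$. For a decidable prefix-closed set $D\subseteq(\Sigma\cup\{\#\})^*$, define
$$[D]=\{t \mid \text{all prefixes of } w(t) \text{ lie in } D\},$$
$$[D]^\#=\{t \mid \text{some padding of } w(t) \text{ has all its prefixes in } D\}.$$

The sets $[D]$ are the $\Pi^0_1$, or effectively closed, sets of infinite ground $\Sigma$-atoms. The sets $[D]^\#$ are the $\Sigma^1_1$, or effectively analytic, sets. Indeed, by Kleene's normal form [Rogers 1967], a $\Sigma^1_1$ condition on a word $w$ can be written as $\exists h\,\forall n\,R(w{\restriction}n,h{\restriction}n)$ with $R$ decidable, and a padding records $w$ and $h$ together. A decision procedure for $D$ is obtained effectively from a definition of the set.

Fix a deterministic Turing machine that halts on every input, and ends in state $\mathit{yes}$ exactly when the reversal of its input lies in $D$. Let $q_0$ be its initial state. Code tape symbols $a$ by distinct finite ground terms $\ulcorner a\urcorner$, and represent the tape by two lists. The transition function then becomes a finite set of rules $q(l,r)\to q'(l',r')$, such as
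$$q(L,[\ulcorner a\urcorner|R])\to q'([\ulcorner b\urcorner|L],R).$$
The left sides are linear and pairwise non-unifiable, and the right sides contain no new variables. Add the *restart rule* $\mathit{yes}(L,R)\to q_0([\,],U)$, where $U$ is the variable of that name below.

**Definition 5.1.** The generator $N_D$ has the following clauses.

0. For each predicate $p\in\Sigma$:
   $$p(X_1,\ldots,X_k)\gets q_0([\,],[\ulcorner p\urcorner],[\ulcorner p\urcorner],[X_1,\ldots,X_k],[\,]).$$
1. (*Read*) For each rule and each $f\in F$:
   $$q(l,r,U,[f(X_1,\ldots,X_k)|V],W)\gets q'(l',r',[\ulcorner f\urcorner|U],V,[X_1,\ldots,X_k|W]).$$
2. (*Exchange*) For each state $q$:
   $$q(L,R,U,[\,],[X|W])\gets q(L,R,U,[X|W],[\,]).$$

The generator $N^\#_D$ has in addition:

3. (*Pause*) For each rule:
   $$q(l,r,U,V,W)\gets q'(l',r',[\ulcorner\#\urcorner|U],V,W).$$

The argument $U$ records, in reverse, the symbols read and the pauses made. The machine repeatedly tests the current record for membership in $D$. Both programs are universal.

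**Lemma 5.2.** *Let $t$ be a ground atom with predicate in $\Sigma$.*

1. *The atom $t$ has a proof in $N_D^\#$ with infinitely many reads if and only if $t\in[D]^\#$. It has a proof in $N_D$ if and only if $t\in[D]$, and every such proof has infinitely many reads.*
2. *$C_{N^\#_D}|_\Sigma=[D]^\#$ and $C_{N_D}|_\Sigma=[D]$.*

*These statements hold whether or not the symbols used for lists and codes belong to $F$.*

*Proof.* (1) A proof is an infinite path, and two exchanges cannot be consecutive. So infinitely many rules are applied, and the record grows to an infinite word $z$.

Each test halts. After a negative test, no clause except a single exchange could apply. Therefore all tests succeed. They concern arbitrarily long prefixes of $z$, so all prefixes of $z$ lie in $D$.

If there are infinitely many reads, then every level of $t$ is read. In that case $t$ is an infinite $\Sigma$-atom and $z$ is a padding of $w(t)$. In $N_D$ there are no pauses, so there are infinitely many reads and $z=w(t)$.

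Conversely, let $z$ be a padding of $w(t)$ with all prefixes in $D$. After the entry clause, pause for each $\#$ of $z$ and read for each further letter, exchanging first when necessary. All tests succeed, so a rule is always available. This gives the required proof.

In these proofs the spines of all lists are built by the program, starting from the entry clause. So they cannot be confused with subterms of $t$, even if the same symbols are used.

(2) A skeleton with a solution and infinitely many reads determines its value. It is admissible by Lemma 3.3.

A skeleton with finitely many reads inspects its value only to a bounded depth. If it has an infinite value, truncating the query variables at a sufficient depth gives a second, finite value, as in the proof of Theorem 4.2.

The claim now follows from (1) and Lemma 3.2. ∎

### 5.2 Computations at Infinity and Mixed Models

**Theorem 5.3.** *Let $\mathcal A$ be a set of infinite ground $\Sigma$-atoms. The following are equivalent, where programs range over extensions of $\Sigma$.*

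1. *$\mathcal A=\mathrm{Inf}(M^{Ty}_P)|_\Sigma$ for some program $P$ and typing $Ty$.*
2. *$\mathcal A=\widehat{S_Q}|_\Sigma$ for some sequential program $Q$.*
3. *$\mathcal A=C_P|_\Sigma$ for some program $P$.*
4. *$\mathcal A$ is $\Sigma^1_1$.*

*All the implications are effective.*

*Proof.* (1)⇒(2) is Theorem 4.2, applied to the signature of $P$. (2)⇒(3) is Lemma 3.4.

(3)⇒(4). Membership of $t$ in $C_P$ asserts the existence of a sequence of finite objects that is an SLD-derivation, is fair, and converges to $t$. These three conditions are arithmetical in the sequence and $t$.

(4)⇒(1). Let $\mathcal A=[D]^\#$. In the body of each read clause of $N^\#_D$, replace $q'$ by a new predicate $q'_*$, and add the clause $q'_*(\vec Z)\gets q'(\vec Z)$. Mark only the new predicates as coinductive. The well-typed proofs correspond to the proofs in $N^\#_D$ with infinitely many reads. Now apply Lemma 5.2(1). ∎

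### 5.3 Greatest Models without Existential Variables

**Theorem 5.4.** *Let $\mathcal A$ be a set of infinite ground $\Sigma$-atoms. The following are equivalent, where programs range over extensions of $\Sigma$.*

1. *$\mathcal A=\mathrm{Inf}(M^\omega_P)|_\Sigma$ for some program $P$.*
2. *$\mathcal A=C_P|_\Sigma$ for some program $P$ that is SLD-productive on $\Sigma$.*
3. *$\mathcal A=\widehat{S_Q}|_\Sigma=C_Q|_\Sigma=M^\omega_Q|_\Sigma$ for some sequential universal program $Q$ that is SLD-productive on $\Sigma$.*
4. *$\mathcal A$ is $\Pi^0_1$.*

*All the implications are effective.*

*Proof.* Clearly (3) implies (1) and (2).

(1)⇒(4). Let $t$ have predicate $p$. Say that $t$ *passes test $n$* if there are a skeleton cut off below depth $n$, and an assignment of ground terms of depth at most $n$, such that:

- the instance of the query $p(\vec X)$ agrees with $t$ to depth $n$;
- the two sides of each equation agree to depth $n$.

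Name variables by the nodes at which they occur. There are then finitely many candidates, so the test is decidable from a finite part of $t$.

If $t\in M^\omega_P$, truncating a proof shows that $t$ passes every test. If $t$ passes every test, compactness gives a subsequence of the witnesses that converges to a skeleton and a solution with value $t$. Hence $\mathcal A$ is $\Pi^0_1$.

(2)⇒(4). We claim that an infinite ground atom $t$ with predicate $p\in\Sigma$ lies in $C_P$ exactly when it is a value of an infinite skeleton admissible for $p(\vec X)$.

If $t\in C_P$, the skeleton of its derivation is infinite. It remains admissible, and keeps the value $t$, when the query is generalised to $p(\vec X)$. Conversely, such a skeleton gives an infinite fair derivation from $p(\vec X)$. This converges by SLD-productivity, and its limit is $t$ by Lemma 3.2.

Now add two decidable requirements to test $n$: the cut-off skeleton has a node of depth $n$, and its equations are unifiable in finite terms. The same compactness argument shows that the strengthened tests define $\mathcal A$.

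(4)⇒(3). Let $\mathcal A=[D]$, and take $Q=N_D$ with list constructors outside $F$. This program is binary, head-linear and universal.

Two read clauses differ in their rule or in $f$. A read clause and an exchange clause differ in the fourth argument. So $Q$ is non-overlapping.

For any finite auxiliary atom, count the occurrences of symbols of $F$ in its last two arguments. Rewriting by a read clause lowers this count. An exchange preserves it and cannot be followed by another exchange. So $Q$ is observationally productive, and hence sequential.

The equalities follow from Lemmas 3.4 and 5.2. Finally, the skeleton of an infinite derivation from $p(\vec X)$ has a solution by Lemma 3.2. By Lemma 5.2 it has infinitely many reads, so its only value is an infinite $\Sigma$-atom. By Lemma 3.2 the derivation converges to that atom. ∎

**Corollary 5.5** (Elimination of existential variables). *From any program $P$ over $\Sigma$ one can compute an observationally productive, non-overlapping, universal program $Q$ over an extension of $\Sigma$ that is SLD-productive on $\Sigma$ and satisfies*
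$$\widehat{S_Q}|_\Sigma=C_Q|_\Sigma=M^\omega_Q|_\Sigma=\mathrm{Inf}(M^\omega_P).$$

**Remark 5.6.** The finite atoms of $M^\omega_P$ cannot in general be retained in $M^\omega_Q$. In an observationally productive universal program, a finite ground atom has a finite ground rewriting tree, so its membership in the greatest model is decidable. In an arbitrary program, such membership can express that a Turing machine does not halt.

Nor can the sequential program of Theorem 4.2 always be made universal. In a sequential universal program, a ground atom $t$ has at most one proof, and its skeleton is computable from $t$. So $C_Q$ is arithmetical. By Theorem 5.3, some mixed models have a non-arithmetical infinite part.

## 6. Completeness without Translation

One might hope to keep the program unchanged and find a checkable condition that characterises completeness. This section shows that there is none. Hardness is with respect to many-one reductions.

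### 6.1 Membership

Komendantskaya et al. [2015] ask for an implementable semantics that is sound and complete for computations at infinity. The next theorem rules out any arithmetical test for membership in $C_P$, and in particular any form of loop detection that recognises all its rational members. This holds even under the hypotheses of Komendantskaya and Li [2017].

**Theorem 6.1.** *The set of observationally productive universal programs $P$ with $\mathtt p(\mathtt s^\omega,\mathtt b^\omega)\in C_P$ is $\Sigma^1_1$-complete.*

*Proof.* Observational productivity is an arithmetical property, so the upper bound follows as in Theorem 5.3.

For hardness we use the $\Sigma^1_1$-complete problem of whether a computable tree $T\subseteq\mathbb N^*$ has an infinite path [Rogers 1967]. Let $\Sigma$ consist of a unary predicate $\mathtt p$, a constant and a unary function symbol $\mathtt b$. From $T$ compute $D$ such that $[D]^\#=\{\mathtt p(\mathtt b^\omega)\}$ if $T$ has an infinite path, and $[D]^\#=\emptyset$ otherwise.

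Replace every clause $q(\vec u)\gets q'(\vec v)$ of $N^\#_D$, including the entry clause, by
$$q(\mathtt s(C),\vec u)\gets q'(C,\vec v).$$
The resulting program $P$ is observationally productive and universal. Its proofs are those of $N_D^\#$ with the extra argument $\mathtt s^\omega$.

If $T$ has an infinite path, Lemma 5.2 gives a skeleton whose only value for the query $\mathtt p(C,X)$ is $\mathtt p(\mathtt s^\omega,\mathtt b^\omega)$. By Lemmas 3.2 and 3.3, this atom lies in $C_P$.

Otherwise, every skeleton with this value has finitely many reads. Its query has the form $\mathtt p(\mathtt s^i(C),\mathtt b^j(X))$ with $C$ and $X$ distinct. Truncating the value of $X$ at a sufficient depth gives a second value. So the atom is not in $C_P$. ∎

### 6.2 Completeness of a Given Program

**Theorem 6.2.** *The set of observationally productive programs $P$ with $C_P=\mathrm{Inf}(M^\omega_P)$ is $\Pi^1_2$-complete. This holds even if the only function symbols are $\mathtt 0$, $\mathtt s$ and $\mathtt{cons}$.*

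*Proof.* The inclusion $C_P\subseteq \mathrm{Inf}(M^\omega_P)$ always holds. The converse says that every member of a $\Pi^0_1$ set lies in a $\Sigma^1_1$ set, both given uniformly in $P$. This is a $\Pi^1_2$ condition.

For hardness, fix a $\Pi^1_2$-complete set $\{e\mid\forall x\in\{0,1\}^{\mathbb N}\ \varphi(e,x)\}$ with $\varphi$ in $\Sigma^1_1$. Let $\Sigma$ consist of $\mathtt 0$, $\mathtt s$, $\mathtt{cons}$ and a unary predicate $\mathtt p$. Build lists from $\mathtt 0$ and $\mathtt{cons}$.

For an infinite ground term $u$, put $x_u(n)=1$ if $u$ has the form $[u_0,\ldots,u_n|v]$ with $u_n=\mathtt 0$, and $x_u(n)=0$ otherwise. The map $u\mapsto x_u$ is computable and onto $\{0,1\}^{\mathbb N}$. So the set
$$\mathcal A_e=\{\mathtt p(u)\mid u \text{ is infinite and } \varphi(e,x_u)\}$$
is $\Sigma^1_1$ uniformly in $e$. It contains all infinite ground $\mathtt p$-atoms exactly when $\forall x\,\varphi(e,x)$.

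Write $\mathcal A_e=[D]^\#$, and let $K$ be the clocked version of $N^\#_D$. Use numerals for all codes and clock labels, so that $K$ has no new function symbols. By Lemmas 3.6 and 5.2, $C_K|_\Sigma=\mathcal A_e$.

It remains to make the auxiliary predicates complete without changing what is computed for $\mathtt p$. We use the occurs check for this. Let $P$ consist of the clauses (1) for $\mathtt{eq}$ and the following clauses.

- For the entry clause $\mathtt p(X)\gets q_0(\vec v)$ of $K$:
  $$\mathtt p(X)\gets q_0(Z,\mathtt s(Z),\vec v).$$
- For every other clause $q(\vec u)\gets q'(\vec v)$ of $K$:
  $$q(Z,Z',\vec u)\gets q'(Z,Z',\vec v),\ \mathtt{eq}(Z,Z').$$
- For every auxiliary predicate $q$ of $K$, the *escape clause*
  $$q(Z,Z,X_1,\ldots,X_m)\gets\mathtt{eq}(Z,Z),\mathtt{eq}(X_1,X_1),\ldots,\mathtt{eq}(X_m,X_m).$$

Along any branch of rewriting steps, the clock shrinks until an $\mathtt{eq}$-atom is reached, and after that the arguments of $\mathtt{eq}$ shrink. So $P$ is observationally productive.

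*The model.* We have $\mathtt{eq}(x,y)\in M^\omega_P$ exactly when $x=y$. Every clause for an auxiliary predicate $q$ of $K$ forces its first two arguments to be equal, and the escape clause requires nothing else. Hence $q(z,z',\vec x)\in M^\omega_P$ exactly when $z=z'$. Taking $Z=\mathtt s^\omega$ in the entry clause shows that all ground $\mathtt p$-atoms lie in $M^\omega_P$.

*The auxiliary predicates.* For any ground term $x$, the skeleton that follows $x$ is admissible for $\mathtt{eq}(X,X)$ by Lemma 3.3. Its breadth-first derivation produces $x$, in finitely many steps or in the limit. So every infinite $\mathtt{eq}$-atom of the model lies in $C_P$.

The query $q(Z,Z,\vec X)$ resolves with the escape clause to variable-disjoint goals of this form. Interleaving their derivations computes any infinite atom $q(z,z,\vec x)$.

*The predicate $\mathtt p$.* Consider a derivation from a $\mathtt p$-query. By induction on its length, the first two arguments of every auxiliary atom, including every $\mathtt{eq}$-atom, have the form $\mathtt s^i(Z)$ and $\mathtt s^{i+1}(Z)$. Here $Z$ is a variable that occurs neither in the other arguments nor in the instantiated query.

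These two terms do not unify, so no escape clause is ever used. An $\mathtt{eq}$-atom of this form always resolves, and only with the clause for $\mathtt s$. Doing so preserves the stated form and does not affect the answer.

The infinite fair derivations from a $\mathtt p$-query are therefore the infinite derivations of $K$, fairly interleaved with such $\mathtt{eq}$-steps. Thus $C_P|_\Sigma=\mathcal A_e$.

It follows that $C_P=\mathrm{Inf}(M^\omega_P)$ if and only if $\forall x\,\varphi(e,x)$. ∎

## 7. Conclusions, Related Work, and Future Work

After a translation of linear size, the soundness theorem of Komendantskaya et al. [2015] becomes an equality on the infinite atoms of the original predicates. The equality holds for arbitrary programs and respects inductive types. Up to auxiliary symbols, computations at infinity correspond to mixed models, and SLD-productive programs correspond to greatest models. For infinite atoms of greatest models, observational productivity and universality cost no expressive power.

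The gap between $C_P$ and $M^\omega_P$ has been studied since the 1980s. Nait Abdallah [1984] relates fair derivations to greatest fixed points, and Golson [1988] characterises the minimal infinite objects that a program computes. The idea of modifying the program to reconcile the two semantics appears in [Levi and Palamidessi 1988] and [Hein 1992]. If all predicates are coinductive and existential variables are tolerated, completeness can be obtained simply by linearising heads and adding goals that generate all terms. We claim no novelty for that special case. Theorem 4.2 must also withhold output from ill-typed proofs, and Corollary 5.5 must do without existential variables.

Transformations that enforce observational productivity are given by Fu and Komendantskaya [2017] and Franceschini et al. [2017]. The former also show that S-resolution and SLD-resolution agree operationally on productive non-overlapping programs, which is the idea behind Lemma 3.4. Turning goals into terms to obtain binary clauses is a familiar technique [Tarau and Boyer 1990].

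For loop detection, Komendantskaya and Li [2017] prove soundness relative to computations at infinity, and Dagnino et al. [2020] prove completeness relative to regular proofs. Ancona and Dovier [2015] show that membership in the coinductive model is not semi-decidable. This is consistent with our results, which concern limits of derivations and give no terminating procedure.

The recursion theory used here is classical. Nondeterministic Turing machines that must read all of an infinite input accept exactly the $\Sigma^1_1$ languages [Cohen and Gold 1978; Staiger 1997], and $N^\#_D$ adapts such machines to unification. Blair [1982] studies the complexity of greatest fixed points over finite terms. Endrullis et al. [2009] place several notions of productivity for term rewriting in the arithmetical and analytical hierarchies.

The translation of Theorem 4.2 keeps the clauses of the original program recognisable, whereas that of Corollary 5.5 passes through a Turing machine. It would be useful to identify classes of coinductive programs whose existential variables can be eliminated clause by clause.
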